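# Lower bounds on compact formulations for graph partitioning and bisection in sparse graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Node–Node relaxation of graph partitioning on a graph with $n$ nodes and $m$ edges has $O(n^3)$ triangle inequalities. Nguyen, Minoux, Nguyen, Nguyen and Sirdey showed that $O(nm)$ of them suffice when the cluster constraints are monotone. We prove lower bounds for all linear programs, with any number of additional variables, that have the same optimal value as the relaxation for every nonnegative cost vector.

Our main result is that without monotonicity, sparsity may give almost no saving. For minimum bisection there are graphs of maximum degree three on which every such program has at least $n^3/2^{O(\sqrt{\log n})}$ inequalities. For monotone knapsack constraints, the worst-case size is exactly of order $nm$ whenever $2n\le m\le\binom n2$, even with unit node weights. With suitable node weights, it is of order $n^2$ already on some trees and on planar and toroidal square grids.

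*Keywords:* Graph partitioning; Minimum bisection; Triangle inequality; Extension complexity

## 1. Introduction

Let $G=(V,E)$ be a connected undirected graph with $n$ nodes and $m$ edges, and let each edge $e$ have a cost $l_e\in\mathbb Z_+$. We look for a partition of $V$ into clusters, each obeying a prescribed constraint, that minimizes the total cost of the edges between clusters. Two constraints will mainly concern us.

1. *Knapsack constraints* (GPKC). The nodes have weights $w_v\ge0$, and each cluster has weight at most $W$. This constraint is monotone: every subset of an admissible cluster is admissible.
2. *Bisection.* Each cluster has exactly $n/2$ nodes. This is a basic case of partitioning with both lower and upper size bounds [3,4], and it is not monotone.

The Node–Node model [2] has a variable for each pair of nodes and three triangle inequalities for each triple. Nguyen et al. [1, Theorem 3.3] proved that, for monotone constraints, the value of its continuous relaxation does not change if only the triples containing an edge are kept. This leaves $O(nm)$ inequalities. They suggested looking for further constraint structures that admit such a reduction.

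We determine how far this theorem can be improved, in size and in scope. We allow any linear program whose constraints do not depend on $l$ and whose value equals that of the relaxation for all $l\in\mathbb Z_+^E$.

- **The order $nm$ is optimal** (Theorem 3.3). For large $n$ and every $m$ with $2n\le m\le\binom n2$, some GPKC instance with unit weights requires $nm/10^4$ inequalities.
- **Monotonicity cannot be dropped** (Theorem 4.5). For every large multiple $n$ of 10, the bisection relaxation of some graph of maximum degree three requires $n^3/2^{O(\sqrt{\log n})}$ inequalities. Removing the lower bound on the cluster size brings this down to $O(n^2)$, by [1].
- **Simple graph structure need not help** (Corollary 5.2). With suitable nonnegative weights, GPKC requires $\Omega(n^2)$ inequalities on some trees and series–parallel graphs, and on planar and toroidal square grids.

Earlier work on these relaxations gives upper bounds. In the absence of cluster constraints, the metric polytope has a formulation of size $O(nm)$, and of linear size on series–parallel graphs [5]. Redundant triangle inequalities for clique partitioning are studied in [6]. Exponential lower bounds such as those of [8] concern integer hulls, and do not apply to relaxations of polynomial size.

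The closest lower bound we know concerns the spanning tree polytope, which also has formulations of size $O(nm)$. Pelleriti and Pokutta [9] prove a near-cubic bound on complete graphs. From it they derive a bound of order $n^{3/2}$, up to logarithmic factors, on random cubic graphs. We know of no earlier superlinear lower bound for the Node–Node relaxations on graphs with $m=O(n)$.

Our proofs use the rectangle covering method of Yannakakis [7]. The bisection bound also uses the following ingredients from elsewhere:

- the estimate of Kaibel and Weltge [10] for the unique disjointness matrix;
- a variant of the layered graph with quadratic edge lengths of Kosowski, Uznański and Viennot [11];
- the idea of distributing pairwise terms along a layered graph, from Lincoln, Vassilevska Williams and Williams [12];
- a pigeonhole restriction in the manner of Behrend [13], and the antipodal extension of a metric [14].

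The new step is to make the $n$ cardinality equations force $n^{2-o(1)}$ distances between nonadjacent nodes to prescribed values. These values are varied enough that $n^{3-o(1)}$ triangle inequalities cannot be compressed.

Section 2 defines the relaxations and recalls the tools. Section 3 treats knapsack constraints and Section 4 treats bisection. Section 5 deals with special graph classes and with the capacity constraints of [1].

## 2. Basic linear programming models and their formulations

We use a variable $x_{uv}=x_{vu}\in[0,1]$ for each pair of nodes, with $x_{uu}=0$. In an integer solution, $x_{uv}=1$ means that $u$ and $v$ lie in different clusters. Every relaxation below minimizes $\sum_{e\in E}l_ex_e$ and contains the triangle inequalities

$$x_{uv}\le x_{uz}+x_{zv}\qquad\forall u,v,z\in V.\tag{1}$$

The relaxation (KP) of GPKC adds

$$\sum_{v\in V}w_v(1-x_{uv})\le W\qquad\forall u\in V.\tag{2}$$

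We call the left-hand side the *load* of $u$. The relaxation (BP) of bisection adds instead

$$\sum_{v\in V}x_{uv}=n/2\qquad\forall u\in V.\tag{3}$$

The relaxation (BP$^+$) is (BP) together with the perimeter inequalities

$$x_{uv}+x_{uz}+x_{zv}\le2\qquad\forall u,v,z\in V.\tag{4}$$

A *formulation* consists of a polyhedron $Q$ and an affine map $\pi:Q\to\mathbb R^E$. Both may depend on $G$, $w$ and $W$, but not on $l$. Its *value* is $\min_{z\in Q}l^\top\pi(z)$. Its *size* is the number of inequalities describing $Q$; variables and equations are not counted. A formulation *reproduces* a relaxation if their values agree for all $l\in\mathbb Z_+^E$.

The extension complexity $\operatorname{xc}(D)$ of a polyhedron $D$ is the least size of a pair $(Q,\pi)$ with $\pi(Q)=D$. The *dominant* of a relaxation $P$ is

$$\operatorname{dom}(P)=\{y\in\mathbb R^E:\ y\ge x_E\text{ for some feasible solution }x\text{ of }P\},$$

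where $x_E$ is the restriction of $x$ to $E$.

We view $y$ as a vector of edge lengths and write $y(\Pi)$ for the length of a path $\Pi$. If $x$ satisfies (1) and $x_E\le y$, then $x_{uv}\le y(\Pi)$ for every $u$–$v$ path $\Pi$. Conversely, as in [1], any $y\ge0$ has a *truncated metric* $x_{uv}=\min\{1,\operatorname{dist}_y(u,v)\}$, which satisfies (1) and $x_E\le y$.

**Lemma 2.1.** *Let $P^+$ and $P$ be feasible relaxations. Suppose that, for every $l\in\mathbb Z_+^E$, the value of a formulation of size $s$ is at least that of $P$ and at most that of $P^+$. Then some polyhedron $D$ satisfies $\operatorname{dom}(P^+)\subseteq D\subseteq\operatorname{dom}(P)$ and $\operatorname{xc}(D)\le s+m$.*

**Proof.** Take $D=\pi(Q)+\mathbb R_+^E$. Each of the three polyhedra has recession cone $\mathbb R_+^E$, so it is determined by the minima of $l^\top y$ over it for real $l\ge0$. These minima are homogeneous and continuous in $l$. The assumed inequalities therefore extend to real $l\ge0$, which gives the inclusions. □

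A *rectangle* of a matrix is a set of rows times a set of columns. It is *positive* if all its entries are positive.

**Lemma 2.2** (Yannakakis [7]). *Let $Q$ be described by equations and $s$ inequalities, and let $z_c$ be points of $Q$. Let $f_r$ be affine functions that are nonnegative on $Q$, each vanishing at some $z_c$. Then $s$ positive rectangles cover the positive entries of the matrix $(f_r(z_c))$.*

**Proof.** The zero set of $f_r$ in $Q$ is a nonempty face $F_r$. To each inequality, assign the rows $r$ for which it is tight on $F_r$ and the columns $c$ for which it is strict at $z_c$. This rectangle is positive. If $z_c\notin F_r$, then some inequality that is tight on $F_r$ is strict at $z_c$, so the entry $(r,c)$ is covered. □

**Lemma 2.3** (Kaibel and Weltge [10, proof of Theorem 1]). *Let $\mathcal A,\mathcal B$ be families of subsets of a finite set $U$, with $|a\cap b|\ne1$ for all $a\in\mathcal A$ and $b\in\mathcal B$. Then $\mathcal A\times\mathcal B$ contains at most $2^{|U|}$ disjoint pairs.*

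## 3. Lower bound for the model with knapsack constraints

The main lemma of this section is the following.

**Lemma 3.1.** *Let $t\ge2$ and $d\ge1$ be integers, and put $\nu=2t+d+1$. Suppose that $n\ge7\nu$ and $n+5dt\le m\le\binom n2$. Then there is a connected graph with $n$ nodes and $m$ edges for which, with unit weights and $W=3\nu$,*

$$\operatorname{xc}(\operatorname{dom}(\mathrm{KP}))\ge t\,\bigl(d(t-1)-1\bigr).$$

The graph is built as follows.

> Take a set $A$ of $t$ *sources*, a set $B=\{1,\dots,t\}$ of *sinks*, and *hubs* $0,\dots,d$. Join each hub to all sources and all sinks. Add three *ballast paths* of $2\nu$ nodes each, and join every source to the first node of each path. Attach the remaining $n-7\nu$ nodes by pendant edges. This uses at most $n+5dt$ edges. Add arbitrary edges until there are $m$. The pendant edges and these last edges are called *idle*.

We first bound the covering number of the matrix that will arise.

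**Proposition 3.2.** *Let $A$ be a finite set and $I$ a totally ordered set with $p$ elements. Consider a nonnegative matrix with rows $(u,i)\in A\times I$ and columns $(S,j)\in2^A\times I$. Suppose an entry is positive exactly when*

$$(u\in S\text{ and }i<j)\quad\text{or}\quad(u\notin S\text{ and }i>j).$$

*Then at least $|A|(p-1)$ positive rectangles are needed to cover the positive entries.*

**Proof.** Mark the entries in which $u\in S$ and $j$ is the successor of $i$. There are $|A|(p-1)2^{|A|-1}$ of them.

Fix a positive rectangle. Let $A'$ be the set of elements $u$ that occur in its rows, and put $k=|A'|$. For a row $(u,i)$ and a column $(S,j)$ of the rectangle, $u\in S$ holds if and only if $i<j$. Thus $j$ determines $S\cap A'$, and each row contains at most $2^{|A|-k}$ marked entries.

Suppose that the row $(u,i)$ has a marked entry in a column $(S,j)$ of the rectangle. Then $u\in S$, so every row $(u,i')$ of the rectangle has $i'<j$, that is, $i'\le i$. Hence at most one row for each $u$ has marked entries. The rectangle therefore contains at most $k2^{|A|-k}\le2^{|A|-1}$ marked entries. □

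**Proof of Lemma 3.1.** Order $I=\{1,\dots,d\}\times\{1,\dots,t-1\}$ lexicographically.

*Columns.* Fix $S\subseteq A$ and $(h,j)\in I$. For a source $u$, a hub $g$ and a sink $v$, define

$$a_{ug}=[u\notin S\text{ and }g<h],\qquad b_{gv}=[g\ge h\text{ and }v\le j],$$

where a bracket is 1 if the condition holds and 0 otherwise. Set $y_{ug}=(5-a_{ug})/8$ and $y_{gv}=(2-b_{gv})/8$. Put

$$\lambda_u=1+\sum_g(1-y_{ug})+\sum_{v\in B}\max_g\,(1-y_{ug}-y_{gv})\in[0,\nu].$$

The three edges from $u$ to the ballast paths get lengths $\frac12$, $\frac12$ and $\frac12+\frac{\lambda_u}{2\nu}$. Edges inside the ballast paths get length 0, and idle edges get length 1. Let $x$ be the truncated metric of $y$.

Every edge at a source has length at least $\frac12$. So any path that joins two sources, or has a source in its interior, has length at least 1. A path from a source to a hub has length at most $\frac58$ if it is the direct edge, and at least $\frac34$ otherwise. A path from a source to a sink has length at most $\frac78$ if it consists of two hub edges, and at least $\frac78$ otherwise.

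It follows that the load of a source $u$ is exactly

$$\lambda_u+2\nu\Bigl(\frac32-\frac{\lambda_u}{2\nu}\Bigr)=W.$$

Hubs and sinks have load at most $\nu$. Ballast nodes have load at most $2\nu+t$, and the remaining nodes have load 1. Hence $y\in\operatorname{dom}(\mathrm{KP})$.

*Rows.* Fix $u\in A$ and $(h',i)\in I$. Put $\sigma(v)=h'$ for sinks $v\le i$, and $\sigma(v)=h'-1$ for the other sinks. Let $V_u$ consist of $u$, the hubs, the sinks and the ballast nodes. For $v\in V_u$, let $\Pi_v$ be the following $u$–$v$ path:

- the trivial path if $v=u$;
- the edge $uv$ if $v$ is a hub;
- the path $u,\sigma(v),v$ if $v$ is a sink;
- the path that enters the ballast path of $v$ directly, if $v$ is a ballast node.

By (1) and (2), the inequality $\sum_{v\in V_u}(1-y(\Pi_v))\le W$ is valid for $\operatorname{dom}(\mathrm{KP})$. Its slack at the column above is

$$\frac18\sum_{v\in B}\Bigl(\max_g\,(a_{ug}+b_{gv})-a_{u\sigma(v)}-b_{\sigma(v)v}\Bigr).$$

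If $u\in S$, the slack vanishes exactly when $\sigma(v)\ge h$ for all $v\le j$, that is, when $(h',i)\ge(h,j)$. If $u\notin S$, it vanishes exactly when $\sigma(v)<h$ for all $v>j$, that is, when $(h',i)\le(h,j)$. Lemma 2.2 and Proposition 3.2 give the bound. □

**Theorem 3.3.** *Let $n$ be sufficiently large and $2n\le m\le\binom n2$. There are a connected graph with $n$ nodes and $m$ edges and an integer $W$ such that, with unit weights, every formulation reproducing (KP) has size at least $nm/10^4$.*

**Proof.** Take $t=\lfloor n/21\rfloor$ and $d=\lceil m/(21n)\rceil$. For large $n$ we have $d+1\le t$, so $7\nu\le n$. Also $n+5dt\le\frac{26}{21}n+\frac5{441}m\le m$. Lemmas 2.1 and 3.1 give a size of at least $t(d(t-1)-1)-m\ge(1-o(1))\,nm/21^3$. □

## 4. Extension to the case when the cluster size is also bounded from below

We now turn to bisection and prove the following main lemma.

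**Lemma 4.1.** *There is an absolute constant $C$ with the following property. Let $q\ge2$ and $N\ge1$ be integers, and let $n\ge Cq(4N+1)^{q+1}$ be a multiple of 10. Then there is a connected graph with $n$ nodes and maximum degree at most three such that every polyhedron $D$ with $\operatorname{dom}(\mathrm{BP}^+)\subseteq D\subseteq\operatorname{dom}(\mathrm{BP})$ satisfies*

$$\operatorname{xc}(D)\ge\frac{(2N+1)^{3q}}{8^q\,(2qN^2+1)^3}.$$

We first build a sparse graph in which the perimeters of certain triples of nodes encode the unique disjointness matrix. We then add antipodal nodes, which turn bounds on these perimeters into triangle inequalities. Finally, we use the equations (3) to force the distances in those inequalities to take their intended values.

Put $J=\{-N,\dots,N\}$, $\Omega=J^q$ and $L=2q$. Indices $i\in\{1,2,3\}$ are read cyclically. An inner product of two vectors of $\Omega$ takes at most $2qN^2+1$ values. We can therefore fix integers $r_1,r_2,r_3$ such that

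$$\mathcal R=\{(\alpha^1,\alpha^2,\alpha^3)\in\Omega^3:\ \langle\alpha^i,\alpha^{i+1}\rangle=r_i\text{ for }i=1,2,3\}$$

has at least $(2N+1)^{3q}/(2qN^2+1)^3$ elements.

Let $U=\{1,2,3\}\times\{1,\dots,q\}\times J$. A triple $\tau=(\alpha^1,\alpha^2,\alpha^3)\in\Omega^3$ is encoded by the set $a(\tau)=\{(i,t,\alpha^i_t):i\le3,\ t\le q\}\subseteq U$, which has $3q$ elements. For $\xi\subseteq U$ and $\alpha,\beta\in\Omega$, define

$$\kappa_i(\alpha)=|\{t:(i,t,\alpha_t)\in\xi\}|,\qquad \varphi_i(\alpha,\beta)=2\kappa_i(\alpha)\kappa_{i+1}(\beta)+\kappa_i(\alpha)^2-2\kappa_i(\alpha).$$

Since $\sum_i\kappa_i(\alpha^i)=|a(\tau)\cap\xi|$, expanding the square gives

$$\sum_{i=1}^3\varphi_i(\alpha^i,\alpha^{i+1})=(|a(\tau)\cap\xi|-1)^2-1.\tag{5}$$

The graphs below do not depend on $\xi$, but their edge lengths do. We call a path *fixed* if it is chosen independently of $\xi$.

### 4.1. The layered graphs

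The graph $\Gamma$ has layers $0,\dots,L$. The nodes of layer $j$ are the vectors $z\in\mathbb Z^q$ with $|z_t|\le2N$ if $t\le j\le L-t$, and $|z_t|\le N$ otherwise. Thus layers 0 and $L$ are copies of $\Omega$.

The edges between layers $j-1$ and $j$ form *step* $j$. For $1\le t\le q$, steps $t$ and $L+1-t$ join all pairs of nodes that agree outside coordinate $t$. A path is *monotone* if it visits each layer at most once.

Take three disjoint sets of *terminals* $V_i=\{v_i(\alpha):\alpha\in\Omega\}$. For each $i$ and each sign $\eta\in\{+1,-1\}$, take a copy $\Gamma_{i,\eta}$ of $\Gamma$. Identify node $z$ of its layer 0 with $v_i(z)$, and node $z$ of its layer $L$ with $v_{i+1}(\eta z)$.

Within $\Gamma_{i,\eta}$, define for all integers $a$ and $b$

$$f_t(a)=[(i,t,a)\in\xi],\qquad g_t(b)=[(i+1,t,\eta b)\in\xi].$$

Put $\Lambda=5q^2$. For an edge $e$ whose endpoint in the lower layer is $z$, define $c(e)$ as follows.

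- If $e$ belongs to step $t\le q$ and changes coordinate $t$ from $a$ to $\sigma$, then
$$c(e)=\Lambda(\sigma-a)^2-2g_t(\sigma-a)\sum_{s\ge t}f_s(z_s).$$
- If $e$ belongs to step $L+1-t$, with $t\le q$, and changes coordinate $t$ from $\sigma$ to $b$, then
$$c(e)=\Lambda(b^2-2\sigma b)-2f_t(\sigma-b)\sum_{s>t}g_s(z_s).$$
- On step 1, we also add the *initial term* $2\eta\Lambda r_i-\kappa_i(z)^2+2\kappa_i(z)$.

In each of the two displayed formulas, we call the first summand the *main term* and the second the *fine term*.

Fix $\varepsilon>0$ such that $\varepsilon|c(e)|\le1/(2L)$ for all $e$ and $\xi$. Give $e$ the length

$$1+\frac1{2L}+\varepsilon c(e)\in\Bigl[1,\,1+\frac1L\Bigr].$$

**Proposition 4.2.**

1. *If two nodes of $\Gamma_{i,\eta}$ are joined by a monotone path, then some fixed monotone path is shortest among these paths for every $\xi$.*
2. *Among the monotone paths from $v_i(\alpha)$ to $v_{i+1}(\beta)$ in $\Gamma_{i,+1}$ and $\Gamma_{i,-1}$, some fixed path is shortest for every $\xi$. Its length is*

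$$L+\tfrac12-\varepsilon\bigl(2\Lambda\,|\langle\alpha,\beta\rangle-r_i|+\varphi_i(\alpha,\beta)\bigr).\tag{6}$$

**Proof.** Monotone paths with given ends have the same number of edges and the same initial term, if any. They differ only in the intermediate values $\sigma$ of those coordinates whose two steps both lie on the path. If such a coordinate goes from $a$ through $\sigma$ to $b$, its main terms sum to

$$\Lambda\bigl((\sigma-a-b)^2-2ab\bigr).$$

The value $\sigma=a+b$ is allowed, since $|a+b|\le2N$, and any other value increases the sum by at least $\Lambda$. The fine terms of a monotone path sum to a number in $[-4q^2,0]$. Hence the path with $\sigma=a+b$ in all these coordinates is shortest for every $\xi$. This proves (1).

Consider this path from $v_i(\alpha)$ to $v_{i+1}(\beta)$ in $\Gamma_{i,\eta}$. Its main terms sum to $-2\eta\Lambda\langle\alpha,\beta\rangle$. Its fine terms sum to

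$$-2\sum_{s\ge t}f_s(\alpha_s)g_t(\eta\beta_t)-2\sum_{s>t}f_t(\alpha_t)g_s(\eta\beta_s)=-2\kappa_i(\alpha)\kappa_{i+1}(\beta).$$

With the initial term, the total of $c$ along the path is $-2\eta\Lambda(\langle\alpha,\beta\rangle-r_i)-\varphi_i(\alpha,\beta)$. The better sign $\eta$ can be chosen independently of $\xi$, and it gives (6). □

### 4.2. The core graph

Call the nodes of the six copies, terminals included, *layered nodes*. Give layer $j$ of $\Gamma_{i,\eta}$ the *position* $(i-1)L+j$ on the cycle $\mathbb Z_{3L}$.

We add *hubs* $o_1,o_2,o_3$, where $o_i$ has the position of $V_i$. We also add hubs $h_{t,a}$ for $1\le t\le q$ and $a\in J$, all with the position of $V_3$. Let $\rho(z,z')$ be the minimum of $L$ and the cyclic distance between the positions of $z$ and $z'$. Then $\rho$ satisfies the triangle inequality.

Join each $o_i$ to every layered node. Join $h_{t,a}$ to all of $V_1$, and to those $v_3(\beta)$ with $\beta_t\ne a$. Each of these *hub edges* $zz'$ has length $\frac12+\rho(z,z')$. Call the resulting graph $H_0$.

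**Proposition 4.3.** *For $u\in V_1\cup V_3$ and any node $z$ of $H_0$, some fixed $u$–$z$ path is shortest in $H_0$ for every $\xi$, and its length is at most $L+1$. Moreover, in $H_0$:*

1. *the distance between $v_i(\alpha)$ and $v_{i+1}(\beta)$ is given by (6);*
2. *distinct terminals in the same $V_i$ are at distance 1;*
3. *$v_3(\beta)$ and $h_{t,\beta_t}$ are at distance $\frac32$.*

**Proof.** A path from $u$ to $z$ with $k$ hub edges has length at least $\rho(u,z)+k/2$.

First let $u$ be a terminal in any $V_i$, let $z$ be a layered node, and write $\rho=\rho(u,z)$. The fixed path $u,o_i,z$ has length $\rho+1$. No path through a hub is shorter, because such a path has at least two hub edges.

A path that avoids the hubs has at least $\rho$ edges. If it has more, its length is at least $\rho+1$. If it has exactly $\rho\le L$ edges, it moves around the cycle in one direction and has no terminal in its interior. It is then a monotone path in a single copy, and its length is at most $\rho(1+1/L)\le\rho+1$.

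Thus, if a hub-free path with $\rho$ edges exists, Proposition 4.2 supplies a fixed shortest path. Otherwise $u,o_i,z$ is a shortest path. This also proves (1) and (2).

Now let $u\in V_1\cup V_3$ and let $z$ be a hub. If $uz$ is an edge, it is a shortest path, by the first sentence of the proof. The only other case is $u=v_3(\beta)$ and $z=h_{t,\beta_t}$. A path to $z$ ends either with an edge of length $L+\frac12$ from $V_1$, or with an edge of length $\frac12$ from a terminal $u'\in V_3\setminus\{u\}$. By (2), its length is at least $\frac32$. A fixed path $u,o_3,u',z$ attains this value. □

Define $T$ by $2T=3L+\frac{11}2+\varepsilon$. The *core graph* $H$, with node set $X$, is obtained from $H_0$ by two additions.

> For each $v\in V_1\cup V_2$, add a pendant node $v^*$, joined to $v$ by an edge of length 1. For each $u=v_3(\beta)$, add an *antipode* $\bar u$, joined to the hubs $h_{t,\beta_t}$, $1\le t\le q$, by edges of length $T-\frac32$.

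Write $V_1^*$ for the set of pendant nodes attached to $V_1$, and $\bar V_3$ for the set of antipodes.

**Proposition 4.4.** *For every $\xi$ there is a semimetric $d^\xi$ on $X$, with values in $[0,T]$, that has the following properties.*

1. *On each edge of $H$, $d^\xi$ is at most the length of the edge.*
2. *Let $u\in V_3$ and $v\in X$, or let $u\in V_1^*$ and $v\in X\setminus\bar V_3$. Then some fixed $u$–$v$ path in $H$ has length $d^\xi(u,v)$ for every $\xi$.*
3. *$d^\xi(u,v)+d^\xi(\bar u,v)=d^\xi(u,\bar u)=T$ for all $u\in V_3$ and $v\in X$.*
4. *For $\tau=(\alpha^1,\alpha^2,\alpha^3)\in\mathcal R$ and $u_i=v_i(\alpha^i)$,*

$$d^\xi(u_1^*,\bar u_3)+d^\xi(\bar u_3,u_2^*)-d^\xi(u_1^*,u_2^*)=\varepsilon\,(|a(\tau)\cap\xi|-1)^2.$$

**Proof.** Write $d=d^\xi$. On the nodes of $H_0$, let $d$ be the minimum of $L+1$ and the distance in $H_0$. This truncation changes none of the distances in Proposition 4.3. Extend $d$ to the pendant nodes by setting $d(v^*,z)=1+d(v,z)$ for $z\ne v^*$. We obtain a semimetric on $Y=X\setminus\bar V_3$.

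We claim that

$$d(u,v)+d(u,v')+d(v,v')\le2T\qquad\forall u\in V_3,\ v,v'\in Y.\tag{7}$$

If at most one of $v,v'$ is pendant, the left-hand side is at most $3(L+1)+2<2T$. If both are attached to the same $V_i$, it is at most $2(L+2)+3<2T$.

In the remaining case we may write $v=v_1(\alpha^1)^*$, $v'=v_2(\alpha^2)^*$ and $u=v_3(\alpha^3)$. Put $\tau=(\alpha^1,\alpha^2,\alpha^3)$. By (5) and (6), the left-hand side of (7) equals

$$2T-\varepsilon\Bigl((|a(\tau)\cap\xi|-1)^2+2\Lambda\sum_{i=1}^3|\langle\alpha^i,\alpha^{i+1}\rangle-r_i|\Bigr).\tag{8}$$

This proves (7). Together with the triangle inequality, (7) implies $d\le T$ on $Y$.

For $u,u'\in V_3$ and $v\in Y$, now set

$$d(\bar u,v)=T-d(u,v),\qquad d(\bar u,\bar u')=d(u,u').$$

The inequalities $d(v,v')\le d(v,\bar u)+d(\bar u,v')$ and $d(\bar u,\bar u')\le d(\bar u,v)+d(v,\bar u')$ are instances of (7). Every other new triangle inequality reduces to one on $Y$. So $d$ is a semimetric, and (3) holds. Property (4) follows from (8).

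Property (1) is clear except on the edges at antipodes. There it holds with equality, by Proposition 4.3(3).

For $v\in Y$, property (2) follows from Proposition 4.3, adding pendant edges where needed. It remains to treat $u=v_3(\beta)$ and $v=\bar u'$, where $u'=v_3(\beta')$.

- If $\beta\ne\beta'$, choose $t$ with $\beta_t\ne\beta'_t$. The path $u,h_{t,\beta'_t},\bar u'$ has length $T-1=d(u,\bar u')$.
- If $\beta=\beta'$, go from $u$ through $o_3$ to another terminal of $V_3$, and continue as in the previous case. The length is $T=d(u,\bar u)$. □

### 4.3. The bisection instance

**Proof of Lemma 4.1.** *The graph.* Add to $H$ four *ballast nodes*, adjacent to each other and to all of $X$, and call the result $H'$. The graph $H'$ has $O(q(4N+1)^{q+1})$ edges.

Put $K=n/5$. If $C$ is large enough, we can choose integers $w_v\ge\deg_{H'}(v)$, for $v\in X$, whose sum is $K$. Give each ballast node weight $K$, which is at least its degree $|X|+3$.

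Replace each node $v$ of $H'$ by a path on $w_v$ nodes, called its *group*, and attach the edges at $v$ to distinct nodes of the group. The resulting graph $G$ is connected, has $n$ nodes, and has maximum degree at most three.

*The columns.* Fix $\xi$. On $X$, put $x^\xi=d^\xi/(2T)$, which takes values in $[0,\frac12]$. Define the averages

$$\mu(u)=\frac1K\sum_{v\in X}w_vx^\xi_{uv}\quad(u\in X),\qquad\bar\mu=\frac1K\sum_{u\in X}w_u\mu(u).$$

For $u\in X$ and distinct ballast nodes $p,p'$, set

$$x^\xi_{up}=\frac58-\frac{\mu(u)}4,\qquad x^\xi_{pp'}=\frac58+\frac{\bar\mu}{12}.$$

These values lie in $[\frac12,\frac23]$, and $|\mu(u)-\mu(v)|\le x^\xi_{uv}$. So $x^\xi$ satisfies (1). All its entries are at most $\frac23$, so it also satisfies (4). Direct substitution gives

$$\sum_{v\in V(H')}w_vx^\xi_{uv}=\frac{5K}2=\frac n2\qquad\forall u\in V(H').\tag{9}$$

Extend $x^\xi$ to $G$ by placing the nodes of each group at distance 0 from one another. By (9), the result is feasible for (BP$^+$).

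Define $y^\xi\in\mathbb R^E$ as follows. It is 0 on the edges inside groups. On an edge of $H$, it is the length of that edge divided by $2T$. On an edge at a ballast node, it equals $x^\xi$. Then $y^\xi\ge x^\xi_E$, so $y^\xi\in\operatorname{dom}(\mathrm{BP}^+)\subseteq D$.

*Forcing the distances.* Let $\mathcal A$ be the affine hull of the pairs $(y^\xi,x^\xi)$. Any linear equation satisfied by all these pairs holds throughout $\mathcal A$. This applies to (9), to the equations defining $y^\xi$ on group edges and ballast edges, and to Proposition 4.4(2) and (3) after scaling.

Take $(y,\delta)\in\mathcal A$ with $y\in D$. Since $D\subseteq\operatorname{dom}(\mathrm{BP})$, there is a feasible solution $x$ of (BP) with $x_E\le y$. It vanishes on the edges inside groups. By (1), it therefore induces a semimetric on the nodes of $H'$, and by (3) this semimetric satisfies (9).

Both $x$ and $\delta$ satisfy (9), and all weights are positive. Hence, for any node $u$, if $x_{uv}\le\delta_{uv}$ for all $v$, or if $x_{uv}\ge\delta_{uv}$ for all $v$, then $x_{uv}=\delta_{uv}$ for all $v$. In that case we say that $u$ is *forced*. We apply this observation four times.

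1. A ballast node $p$ is adjacent to every other node $v$, and $x_{pv}\le y_{pv}=\delta_{pv}$. So $p$ is forced.
2. Let $u\in V_3$ and $v\in X$. The fixed path $\Pi$ of Proposition 4.4(2) gives $x_{uv}\le y(\Pi)=\delta_{uv}$. With step 1, this shows that $u$ is forced.
3. Let $u\in V_3$ and $v\in X$. By (1), step 2 and Proposition 4.4(3),
$$x_{\bar uv}\ge x_{u\bar u}-x_{uv}=\delta_{u\bar u}-\delta_{uv}=\delta_{\bar uv}.$$
With step 1, this shows that $\bar u$ is forced.
4. Let $u\in V_1^*$. For $v\in X\setminus\bar V_3$, a fixed path gives $x_{uv}\le\delta_{uv}$. For all other $v$, equality holds by steps 1 and 3. So $u$ is forced.

For $\tau\in\mathcal R$, with $u_1,u_2,u_3$ as in Proposition 4.4(4), define

$$F_\tau(\delta)=\delta_{u_1^*\bar u_3}+\delta_{\bar u_3u_2^*}-\delta_{u_1^*u_2^*}.$$

Each of the three pairs contains a forced node. Hence $F_\tau(\delta)=F_\tau(x)\ge0$, by (1).

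*Counting.* Let $D=\pi(Q)$, where $Q$ is described by $s$ inequalities. The polyhedron

$$Q'=\{(z,\delta):z\in Q,\ (\pi(z),\delta)\in\mathcal A\}$$

is also described by $s$ inequalities, since $\mathcal A$ contributes only equations. We have just shown that every $F_\tau$ is nonnegative on $Q'$. For each $\xi$, the polyhedron $Q'$ contains a point with $\delta=x^\xi$, and at that point

$$F_\tau=\frac{\varepsilon}{2T}\,(|a(\tau)\cap\xi|-1)^2.$$

By Lemma 2.2, $s$ positive rectangles cover all pairs $(\tau,\xi)$ with $\tau\in\mathcal R$ and $a(\tau)\cap\xi=\emptyset$. There are $|\mathcal R|\,2^{|U|-3q}$ such pairs. By Lemma 2.3, a positive rectangle contains at most $2^{|U|}$ of them. Thus $s\ge|\mathcal R|/8^q$. □

We can now state the main result.

**Theorem 4.5.** *There is a constant $c$ such that, for every sufficiently large multiple $n$ of 10, some connected graph with $n$ nodes and maximum degree at most three has the following property. Every formulation whose value lies between those of (BP) and (BP$^+$) for all $l\in\mathbb Z_+^E$ has size at least*

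$$n^3\,2^{-c\sqrt{\log n}}.$$

*In particular, this holds for every formulation reproducing either relaxation.*

**Proof.** Take $N=2^q$, so that $Cq(4N+1)^{q+1}=2^{q^2+O(q)}$. Let $q$ be the largest integer for which this quantity is at most $n$. Then $q=O(\sqrt{\log n})$ and $q^2\ge\log_2n-O(\sqrt{\log n})$.

The bound of Lemma 4.1 is $2^{3q^2-O(q)}\ge n^32^{-O(\sqrt{\log n})}$. Applying Lemma 2.1 loses only $m\le3n/2$. □

**Corollary 4.6.** *On these graphs, any subfamily of the inequalities (1) that preserves the value of (BP) for all $l\in\mathbb Z_+^E$ has at least $n^32^{-O(\sqrt{\log n})}$ members. In particular, [1, Theorem 3.3] fails without its monotonicity assumption.*

**Proof.** The variable bounds contribute only $O(n^2)$ further inequalities to the size. □

A bisection is the same as a partition into at most two clusters of size at most $n/2$. By [1, Theorem 4.3], the integer problem on these graphs therefore has an exact mixed-integer formulation with $O(n^2)$ constraints. The near-cubic size is the price of retaining the linear programming bound.

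## 5. Applications involving special cases

### 5.1. Knapsack constraints on trees, series–parallel graphs and grids

The experiments in [1] include series–parallel graphs and grids. Since these graphs have small separators, one might hope for formulations of (KP) well below size $n^2$. For general weights, this is impossible.

**Proposition 5.1.** *Let $R,A,B,Z$ be disjoint nonempty sets of nodes of $G$. Suppose that $G[R]$ is connected, every node of $A\cup B$ has a neighbor in $R$, and every $u\in A$ has a neighbor $z(u)\in Z$. Then there are integer weights in $[0,4n]$ for which, with $W=4n$,*

$$\operatorname{xc}(\operatorname{dom}(\mathrm{KP}))\ge|A||B|.$$

**Proof.** Use weight $4n-1$ on $A$, weight 1 on $B$, weight $2n$ on $Z$, and weight 0 elsewhere. Put $\theta=1/(2n)$ and number $B=\{1,\dots,|B|\}$. Choose one edge to $R$ at each node of $A\cup B$.

For $S\subseteq A$ and $0\le j\le|B|$, put $a_u=[u\in S]$ and $b_v=[v>j]$. Define lengths as follows:

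- $1-\theta a_u$ on the chosen edge at $u\in A$;
- $\theta b_v$ on the chosen edge at $v\in B$;
- $1-\theta(1-\theta a_uj)$ on the edge from $u$ to $z(u)$;
- 0 on the edges inside $R$, and 1 on all other edges.

Every edge at a node of $A$ has length at least $1-\theta$, so any path with two such edges has length at least 1. In the truncated metric, the load of $u\in A$ is therefore

$$(4n-1)+(1-\theta a_uj)+\theta a_uj=W.$$

Nodes of $R\cup B$ have load at most $|B|+2|A|$. Nodes of $Z$ have load at most $2n+2|A|$, and all other nodes have load 0. So the length vector lies in $\operatorname{dom}(\mathrm{KP})$.

For $u\in A$ and $v\in B$, let $\Pi_{uv}$ be a path through $R$ that uses the two chosen edges. For $0\le i\le|B|$, the inequality

$$(4n-1)+2n(1-y_{u,z(u)})+\sum_{v\le i}(1-y(\Pi_{uv}))\le W$$

is valid for $\operatorname{dom}(\mathrm{KP})$. Its slack is $\theta\max\{j-i,0\}$ if $u\in S$, and $\theta\max\{i-j,0\}$ otherwise. Apply Lemma 2.2 and Proposition 3.2. □

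**Corollary 5.2.** *For suitable nonnegative node weights and capacity, the least size of a formulation reproducing (KP) is $\Theta(n^2)$ on each of the following graphs:*

1. *the tree with a center, $\lfloor(n-1)/3\rfloor$ legs of two edges, and all other legs of one edge;*
2. *the series–parallel graph $K_{2,n-2}$;*
3. *the planar and toroidal $p\times p$ grids, where $n=p^2$.*

**Proof.** The upper bound is that of [1]. By Lemma 2.1 and Proposition 5.1, it suffices to find the four sets with $|A|,|B|=\Omega(n)$.

In case (1), let $R$ be the center. Let $A$ and $Z$ be the inner and outer nodes of the long legs, and let $B$ consist of the other leaves.

In case (2), let $R$ and $Z$ be the two nodes of degree $n-2$, and split the other nodes evenly between $A$ and $B$.

In case (3), put the first column in $R$. Divide the rows into blocks of four, and assign the remaining nodes of the four rows of each full block to $B,R,A,Z$, in this order. □

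### 5.2. Capacity constraints

The second application in [1], called GPCC, bounds by $W$ the total capacity of the edges that meet a cluster. Let $t_e\ge0$ denote the capacities. The Fortet linearization used in [1] has size $O(nm)$, and it projects to the constraints

$$\sum_{vv'\in E}t_{vv'}\bigl(1-\min\{x_{uv},x_{uv'}\}\bigr)\le W\qquad\forall u\in V.$$

Given a GPKC instance, attach to each node $v$ a pendant edge of capacity $w_v$, and give all old edges capacity 0. If the pendant edges have length 0, each new node has the same distances as its neighbor, and these constraints become (2). Hence $\operatorname{dom}(\mathrm{KP})$ is obtained from the new dominant by adding equations, which does not increase extension complexity.

The new graph has $2n$ nodes and $m+n$ edges. Applying this construction to the instances of Theorem 3.3 shows that the order $nm$ is also optimal, in the worst case, for formulations reproducing the linearized relaxation of GPCC.

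## 6. Conclusions and perspectives

Among formulations that reproduce the Node–Node bound, the $O(nm)$ reduction of [1] has optimal worst-case order for both of its applications. The reduction does not extend to lower bounds on the cluster size. For bisection on graphs of maximum degree three, the full cubic model is optimal in the worst case up to a factor $2^{O(\sqrt{\log n})}$.

Three questions remain. The first is whether this last factor can be removed. The second concerns the relaxation with representative variables in [1, Section 4], which bounds the number of clusters without imposing (3); Theorem 4.5 does not cover it. Finally, apart from the range between (BP) and (BP$^+$), our bounds concern formulations with exactly the same value as the relaxation. They leave open whether a strictly stronger relaxation can be smaller.
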